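# SHARP ACTIVATION RATES IN THE GENERAL PROXIMAL-POINT ALGORITHM FOR MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

UDC 517.9

We determine how rarely $m$ maximal monotone operators with a common zero may be used in the general proximal-point algorithm in a real Hilbert space $H$, $\dim H\ge2$. Suppose that the anchoring parameters $\beta_n$ decrease to zero, $1/\beta_n$ has bounded increments, and the resolvent parameters stay away from zero. Suppose also that each operator receives a total weight bounded away from zero during the $L_n$ steps starting at time $n$, where $L_n$ is nondecreasing. Strong convergence to the selected common zero holds for all such data if and only if: $L_n\beta_n\to0$, when $m\le2$ or both $m$ and $\dim H$ are finite; $L_n^2\beta_n$ is bounded, when $3\le m<\infty=\dim H$; and $L_n^2\beta_n\to0$, when $m=\infty$.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A$ be a maximal monotone operator in $H$ with resolvents $J_r^A=(I+rA)^{-1}$, $r>0$. If $A$ has a zero and $\inf r_n>0$, then the proximal-point iterates $x_{n+1}=J^A_{r_n}x_n$ converge weakly [1], but they may fail to converge strongly [2]. Kamimura and Takahashi [3] and Xu [4] obtained strong convergence by adding an anchor $u$, as in the method of Halpern [5]:

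$$x_{n+1}=\beta_nu+(1-\beta_n)J^A_{r_n}x_n.$$

Moudafi [6] replaced the anchor by a contraction $f$, and Marino and Xu [7] added a strongly positive operator $B$. For a family $A_i$, $1\le i\le m$, where $m$ may be infinite, Eslamian and Vahidi [8] proposed the scheme

$$y_n=\alpha_{n,0}x_n+\sum_{i=1}^m\alpha_{n,i}J^{A_i}_{r_n}x_n,\qquad x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)y_n.\tag{1.1}$$

They proved strong convergence to the point $z$ of the common zero set $Z$ that satisfies

$$\langle(B-\gamma f)z,x-z\rangle\ge0\quad\forall x\in Z.\tag{1.2}$$

Their hypothesis $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ requires each operator to be used at every late step. For finite families, cyclic and almost cyclic orders are also known to be admissible in anchored methods [9, 10]. There the gaps between two uses of an operator are bounded. For a recent hybrid projection method for countable families, see [11].

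Unbounded gaps have a long history for methods without an anchor. Tseng [12] proved weak convergence for quasi-cyclic orders, in which the gaps may grow slowly. For finitely many projections, no restriction on the gaps is needed in finite dimension [13], nor for weak convergence in the linear case [14]. Dye and Reich [15] studied the nonlinear case and obtained weak convergence, in particular, for three metric projections. Strong convergence can fail already for three linear projections [16].

In the present paper, we find exactly how long the gaps in (1.1) may be, under a regularity assumption on $\beta_n$. For $\beta_n=1/(n+2)$, the nondecreasing gap bounds that guarantee convergence are precisely the following:

| Family | Gap bound at time $n$ |
|---|---|
| at most two operators, or finitely many in finite dimension | $o(n)$ |
| finitely many operators, at least three, in infinite dimension | $O(\sqrt n)$ |
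| infinitely many operators, in dimension at least two | $o(\sqrt n)$ |

The middle row is the principal result. Its positive half rests on a monotonicity property of weak limits and an averaging argument of Krylov–Bogolyubov type. Its negative half uses three monotone operators that carry a point around arbitrarily slow closed curves. As a by-product, we obtain three resolvents with a common fixed point whose unrestricted products need not converge weakly. Our conditions characterize gap bounds, not individual arrays of weights.

The Cauchy–Schwarz estimate of the length of the trajectory used below is the one behind quasi-cyclic control [12], and the stopping-time argument is related to [13, 15]. Prescribing a slowly turning orbit and then extending the operator is a device going back to Genel and Lindenstrauss [17]; see also [18, 19].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The letter $C$ denotes constants that may change from line to line.

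Throughout, the *data* of (1.1) are:

- maximal monotone operators $A_i$ with zero sets $Z_i$ such that $Z=\bigcap_iZ_i\ne\varnothing$;
- a $b$-contraction $f\colon H\to H$, $0<b<1$;
- a bounded linear operator $B$ with $\langle Bx,x\rangle\ge\overline\gamma\|x\|^2$, and a number $0<\gamma<\overline\gamma/b$;
- a point $x_0\in H$, numbers $r_n>0$, and weights $\alpha_{n,i}\ge0$ with $\sum_{i=0}^m\alpha_{n,i}=1$.

Since $B-\gamma f$ is Lipschitz continuous and strongly monotone, (1.2) has a unique solution $z\in Z$. Given positive integers $L_n$, we use the conditions

**(C1)** $\beta_n\in(0,1)$, $\beta_n\to0$, and $0\le\beta_{n+1}^{-1}-\beta_n^{-1}\le C_0$ for some $C_0$;

**(C2)** $\inf_nr_n>0$;

**(C3)** $\liminf_{n\to\infty}\sum_{k=n}^{n+L_n-1}\alpha_{k,i}>0$ for every $i\ge1$.

Put $P_N=\lceil1/\beta_N\rceil$, $W_N=\{N,\dots,N+P_N-1\}$, and $\theta=(1+2C_0)^{-1}$. Condition (C1) gives

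$$\theta\beta_N\le\beta_n\le\beta_N\quad(N\le n\le N+P_N),\qquad\theta\le\sum_{n\in W_N}\beta_n\le2.\tag{2.1}$$

**Lemma 2.1** [20]. *Every monotone operator has a maximal monotone extension. If $A$ is maximal monotone, then $A^{-1}(0)$ is closed and convex, and:*

*(i) $J_r^A$ is nonexpansive on $H$, and $\langle x-J_r^Ax,x-w\rangle\ge\|x-J_r^Ax\|^2$ whenever $0\in Aw$;*

*(ii) if $\inf r_k>0$, $x_k\rightharpoonup w$, and $x_k-J^A_{r_k}x_k\to0$, then $0\in Aw$.*

**Lemma 2.2.** *For all $x,y\in H$, one has $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.*

The next lemma shows that approximate periodic orbits prevent convergence.

**Lemma 2.3.** *Assume (C1). Let $T_n$ be nonexpansive with $T_n0=0$, let $u\in H$, and let $c>0$. Suppose that for each $N$ in an infinite set there is a periodic sequence $\{p_n\}$ of unit vectors, with period $o(1/\beta_N)$ and mean $\overline p$, such that*

$$\langle u,\overline p\rangle\ge2c,\qquad\|T_np_n-p_{n+1}\|\le c\beta_n\quad(n\in W_N).$$

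*Then no sequence satisfying $x_{n+1}=\beta_nu+(1-\beta_n)T_nx_n$ converges strongly to $0$.*

**Proof.** Suppose that $x_n\to0$. Apply Lemma 2.2 to

$$x_{n+1}-p_{n+1}=(T_nx_n-T_np_n)+\big(\beta_n(u-T_nx_n)+T_np_n-p_{n+1}\big).$$

Uniformly in $n\in W_N$, as $N\to\infty$, we get

$$\|x_{n+1}-p_{n+1}\|^2-\|x_n-p_n\|^2\le2\beta_n\big(c-\langle u,p_{n+1}\rangle+o(1)\big).$$

The sum of the left-hand sides over $W_N$ is $o(1)$, because $\|p_n\|=1$. Since $\beta_n$ is monotone and the period is $o(1/\beta_N)$, summation by parts gives $\sum_{W_N}\beta_n(p_{n+1}-\overline p)\to0$. Hence $o(1)\le(-2c+o(1))\sum_{W_N}\beta_n$, contrary to (2.1). Lemma 2.3 is proved.

The remaining lemmas construct such orbits. All congruences are modulo 3. A *new* vector is a unit vector orthogonal to all vectors chosen before it. We enlarge the space whenever one is needed, and the final space is separable. Define $\chi$ on $\mathbb Z/3\mathbb Z$ by $\chi(1)=0$, $\chi(0)=-1$, $\chi(-1)=-2$. Then

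$$\chi(k+1-l)-\chi(k-l)=1\quad\text{and}\quad-\chi(k-l)\ge1\qquad\text{if }l\equiv k\text{ or }l\equiv k+1.\tag{2.2}$$

**Lemma 2.4.** *There is a sequence $v_0,v_1,\dots$ in the unit ball of a separable Hilbert space such that:*

*(i) $v_k\rightharpoonup0$, and $\langle v_k,v_l\rangle>0$ for all $k,l$;*

*(ii) $\langle v_{k+1}-v_k,v_l\rangle>0$ whenever $l\equiv k$ or $l\equiv k+1$;*

*(iii) for every $M$ and every bounded real sequence $\{c_l\}$, there is a vector $s$ with $\langle s,v_l\rangle=c_l\langle v_M,v_l\rangle$ for all $l$.*

**Proof.** Consider the even function

$$\kappa(t)=\int_{\mathbb R}e^{-(x+t)^4-(x-t)^4}dx=e^{-2t^4}\int_{\mathbb R}e^{-2x^4-12x^2t^2}dx.$$

The kernel $\kappa(\sigma-\sigma')$ is positive semidefinite, being the Gram kernel of the functions $e^{-(x-2\sigma)^4}$ in $L^2(\mathbb R)$. The second moment of the probability density proportional to the last integrand decreases in $t\ge0$. Therefore,

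$$\kappa(t)\le\kappa(0)e^{-2t^4},\qquad0\le-(\log\kappa)'(t)\le C(t+t^3)\qquad(t\ge0).\tag{2.3}$$

Split $\{0,1,2,\dots\}$ into consecutive blocks, the $j$th of which has $\nu_j=(j!)^6$ elements. Put $\delta_j=j^{-1}\nu_j^{-1/2}$. Then $\delta_j\delta_{j-1}\ge j/\nu_j$ for $j\ge2$. Take orthonormal vectors $o_{j,a}$, where $j\ge1$ and $a\in\mathbb Z/3\mathbb Z$. Set $\sigma_0=0$ and, for $k$ in block $j$,

$$\sigma_{k+1}=\sigma_k+\frac{j^{-2/3}}{\nu_j},\qquad\eta_k=\delta_jo_{j,k}+\sum_{i>j}\delta_{i-1}\sum_a\chi(a-k)\,o_{i,a}.$$

Then $(j-1)^{1/3}\le\sigma_k<\sigma_{k+1}\le3j^{1/3}$ and $\|\eta_k\|\le C\delta_j$. By Schur's product theorem, the kernel

$$G(k,l)=\kappa(\sigma_k-\sigma_l)\exp\langle\eta_k,\eta_l\rangle$$

is positive semidefinite. Its diagonal is bounded and bounded away from zero. We claim that, for $k$ in block $j$ and $l\equiv k$ or $k+1$,

$$\log G(k+1,l)-\log G(k,l)\ge-Cj^{-4/3}/\nu_j.\tag{2.4}$$

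Suppose first that $l$ is in block $j$ or a later block. Then

$$|\langle\eta_{k+1}-\eta_k,\eta_l\rangle|\le C\delta_j^2=Cj^{-2}/\nu_j.$$

If $l>k$, the factor $\kappa$ does not decrease when $k$ is replaced by $k+1$. If $l\le k$, then $0<\sigma_{k+1}-\sigma_l\le j^{-2/3}$, so by (2.3) its logarithm decreases by at most $Cj^{-4/3}/\nu_j$.

Now suppose that $l$ is in an earlier block. By (2.3), $\log\kappa$ decreases by at most $Cj^{1/3}/\nu_j$. The component of $\eta_{k+1}-\eta_k$ along the vectors $o_{j,a}$ is $\delta_j(o_{j,k+1}-o_{j,k})$, or $-\delta_jo_{j,k}$ if $k$ ends its block. In both cases, by (2.2), it contributes at least $\delta_j\delta_{j-1}$ to $\langle\eta_{k+1}-\eta_k,\eta_l\rangle$. The components with $i>j$ contribute $O(\delta_j^2)$, and those with $i<j$ vanish. Thus the left-hand side of (2.4) is at least $(j-Cj^{1/3})/\nu_j$, which is negative for only finitely many $j$. This proves (2.4).

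Choose vectors $\tilde v_k$ with Gram kernel $G$ and new vectors $o_k$. Put

$$v_k=\rho_k\Big(\tilde v_k+\frac{o_k}{k+1}\Big),\qquad\log\frac{\rho_{k+1}}{\rho_k}=C_1\Big(\frac{j^{-4/3}}{\nu_j}+\frac1{(k+1)^2}\Big).$$

If $C_1$ is large, then (2.4) gives (ii); the term $(k+1)^{-2}$ compensates for the change of the diagonal. The logarithms are summable, so $\|v_k\|\le1$ for all $k$ if $\rho_0>0$ is small.

Fix $M$. If $l$ is in block $j$ and $j$ is large, then (2.3) gives $\langle v_M,v_l\rangle\le Ce^{-j^{4/3}}$, whereas $\log(l+1)\le Cj\log j$. Hence $\langle v_M,v_l\rangle=O(l^{-2})$, which proves (i). For (iii), take the convergent series

$$s=\sum_lc_l\langle v_M,v_l\rangle(l+1)\rho_l^{-1}o_l.$$

Lemma 2.4 is proved.

We now close initial parts of this sequence into oriented polygons

$$\Pi_j=(v_0,\dots,v_{M_j},w^j_1,\dots,w^j_{R_j},v_0),\qquad M_j\equiv0,\quad R_j\equiv2.$$

The *phase* of $v_l$ or $w^j_l$ is $l$ modulo 3. The *color* of an edge is the phase of its initial vertex. The edges leading from $v_{M_j}$ back to $v_0$ are called *return edges*.

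Edges of different polygons count as different even if they coincide. We order all edges by listing those of $\Pi_1$, then those of $\Pi_2$, and so on. Within $\Pi_j$, the return edges come first, in their natural order. The other edges follow in reverse order, so that $[v_0,v_1]$ is last.

**Lemma 2.5.** *There are uniformly bounded polygons $\Pi_j$ with $M_j\to\infty$ and the following property. If an edge $[y,y']$ precedes an edge $e$ of the same color, then $\langle y'-y,x\rangle>0$ for all $x\in e$.*

**Proof.** Say that $[y,y']$ *faces* a vertex $x$ if either $\langle y'-y,x\rangle>0$ or the phase of $x$ differs from the phases of both $y$ and $y'$. In view of Lemma 2.4(ii), it suffices to achieve the following:

1. each return edge faces all $v_l$;
2. each return edge of $\Pi_j$ faces all $w^j_l$ that come after its initial vertex;
3. each edge of $\Pi_1,\dots,\Pi_{j-1}$ faces all $w^j_l$.

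We proceed by induction on $j$. Let $V$ be the finite set of vertices of $\Pi_1,\dots,\Pi_{j-1}$, and let $M'=M_{j-1}$. For $j=1$, take $V=\varnothing$ and $M'=-1$.

By Lemma 2.4(iii), the system $\{v_l\}$ has a biorthogonal system. This property survives the addition of a vector outside the closed span, and each $w^i_l$ will contain its own new vector. Hence $V\cup\{v_l\}$ has biorthogonal vectors $y^*$. Using them, we can change the scalar products of any vector with the elements of $V$ at will, without changing its scalar products with $v_l$, $l>M'$.

For $a\in\mathbb Z/3\mathbb Z$, choose $t_a$ with

$$\langle t_a,v_l\rangle=3(l+1)+\chi(a-l)\quad(l\le M'),\qquad\langle t_a,v_l\rangle=0\quad(l>M').$$

The first of these expressions is positive and strictly increasing in $l$. We also require that

$$\langle y'-y,t_a\rangle>0\quad\text{for all edges }[y,y']\text{ of colors }a-1,\ a\text{ in }\Pi_1,\dots,\Pi_{j-1}.\tag{2.5}$$

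This is possible because these edges split each polygon into disjoint triples of consecutive vertices. In each triple, the vertices $v_l$, if any, form an initial or a final part. The values at the vertices $w^i_l$ can therefore be chosen so that the values increase along the triple.

By (2.2), there is $\lambda\in(0,1)$ such that

$$\langle\lambda t_{a+1}-t_a,v_l\rangle>0\qquad(l\le M',\ l\equiv a\text{ or }a+1).\tag{2.6}$$

Multiplying all $t_a$ by one positive number, we may assume that $\|t_a\|\le1-\lambda$.

Since $v_M\rightharpoonup0$, we can fix $M=M_j\equiv0$, $M\ge M'+3$, so large that $\langle v_M,v_l\rangle<\lambda\langle t_1,v_l\rangle$ for $l\le M'$ and that

$$d=v_M-\sum_{y\in V}\langle v_M,y\rangle y^*$$

has norm at most 2. Thus $d\perp V$ and $\langle d,v_l\rangle=\langle v_M,v_l\rangle$ for $l>M'$. By Lemma 2.4(iii), there are vectors $s_a\perp V$ with

$$\langle s_a,v_l\rangle=3\chi(a-l)\langle v_M,v_l\rangle\qquad(l>M').$$

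Take three new vectors $o'_a$ and a large number $D$. Replace $s_a$ by $s_a+Do'_a$ and, simultaneously, $d$ by $d-D^{-1}\sum_a\langle d,s_a\rangle o'_a$. The prescribed scalar products are unchanged, and now $d\perp s_a$ and $\|d\|\le3$.

Finally, fix $R=R_j\equiv2$ such that $R\ge8$, $R\ge\max_a\|s_a\|^2$, and $\lambda^R\langle t_R,v_l\rangle<\langle v_0,v_l\rangle$ for $l\le M'$. With new vectors $o,o''_1,\dots,o''_R$, put, for $1\le k\le R$,

$$q_k=2\Big(1-\frac kR\Big)d+\frac{s_k}R+\lambda^kt_k,\qquad w_k=w_k^j=q_k+9\Big(2+\frac kR-\lambda^k\Big)o+o''_k.$$

Then $\|q_k\|\le8$ and $\|w_k\|\le29$.

For $y\in V$, we have $\langle w_k,y\rangle=\lambda^k\langle t_k,y\rangle$. Together with (2.5), this gives property 3. Together with (2.6) and the choice of $M$ and $R$, it gives property 1 for $l\le M'$.

For $l>M'$, we have

$$\frac{\langle w_k,v_l\rangle}{\langle v_M,v_l\rangle}=2-\frac{2k}R+\frac{3\chi(k-l)}R.$$

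If $l\equiv k$ or $k+1$, this ratio increases by $1/R$ when $k$ is replaced by $k+1$. For $k=1$ and $l\equiv0$ or $1$, it is at least $2-5/R>1$. For $k=R$ it is nonpositive, while $\langle v_0,v_l\rangle>0$. This completes the proof of property 1.

For $1\le k<l\le R$, use $d\perp s_a$ to obtain

$$|\langle q_{k+1}-q_k,q_l\rangle|\le\frac{48}R+\Big(\frac2R+2(1-\lambda)\lambda^k\Big)+16(1-\lambda)\lambda^k.$$

The component along $o$ contributes at least $81\big(R^{-1}+(1-\lambda)\lambda^k\big)$ to $\langle w_{k+1}-w_k,w_l\rangle$, and the vectors $o''_k$ contribute a nonnegative amount. So this scalar product is positive. Also, $\langle w_1-v_M,w_l\rangle\ge81-72>0$. This proves property 2. Lemma 2.5 is proved.

**Lemma 2.6.** *Let $\dim H=\infty$. There are $u\ne0$ and closed curves $\Gamma_1,\Gamma_2,\dots$ on the unit sphere of $H$, each consisting of finitely many smooth arcs $\xi_e\colon[0,1]\to H$ with colors $1,2,3$. All three colors occur in each curve. The arcs are numbered $e=1,2,\dots$, curve after curve but not in the order of traversal, and:*

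*(i) $\langle u,\xi_e(t)\rangle\ge\|u\|^2$ on the highest-numbered arc of each $\Gamma_j$;*

*(ii) there are endpoints $a_j,a'_j$ of arcs of $\Gamma_j$ with $a_j\rightharpoonup u$ and $a'_j\rightharpoonup0$;*

*(iii) there are constants $D_e\ge1$ such that, for any positive integers $n_e$ with $n_e\ge D_en_{e-1}$, $e\ge2$, there exist maximal monotone operators $A_1,A_2,A_3$ with $0\in A_i0$ and*

$$-\xi'_e(t)/n_e\in A_i\xi_e(t)\qquad(0\le t\le1,\ e\text{ of color }i).\tag{2.7}$$

*The same holds with curves that are not closed, but are such that $\Gamma_j$ ends where $\Gamma_{j+1}$ begins.*

**Proof.** Rescale the polygons of Lemma 2.5 so that they lie in the ball of radius $1/2$, and put $u=v_0$. Label the three colors $1,2,3$.

For an edge $e=[y,y']$, the points $\big(x,\sqrt{1/2-\|x\|^2}\big)$, $x\in e$, form a circular arc. Traverse it at constant speed as $(y_e(t),s(t))$, $0\le t\le1$. Since $s(t)>0$, the derivative $y_e'(t)$ is a positive multiple of $y'-y$. Choose $\varphi$ with $\cos\varphi=-2s(0)s(1)$ and put

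$$\omega_e(t)=\Big(s(t),\frac{\cos\varphi t}{\sqrt2},\frac{\sin\varphi t}{\sqrt2}\Big)\in\mathbb R^3.$$

Then $\omega_e(0)\perp\omega_e(1)$ and $\|\omega_e(t)\|^2=1-\|y_e(t)\|^2$.

Assign a new vector $o_y$ to each vertex $y$ of each polygon, using different vectors in different polygons. Assign also a new vector $o_e$ to each edge. Let $U_e$ be a linear isometry of $\mathbb R^3$ onto the span of $o_y,o_{y'},o_e$ that maps $\omega_e(0)$ and $\omega_e(1)$ to positive multiples of $o_y$ and $o_{y'}$. Set

$$\xi_e(t)=y_e(t)+U_e\omega_e(t).$$

These arcs lie on the unit sphere and join into closed curves. The space constructed is separable, so it embeds in $H$. Property (i) follows from $\langle v_1-v_0,v_0\rangle>0$. In (ii), take the points over $v_0$ and $v_{M_j}$.

For (iii), it suffices by Lemma 2.1 to check that the pairs in (2.7) of one color, together with $(0,0)$, form a monotone set. Since $\langle\xi_e,\xi_e'\rangle=0$, each pair is monotonically related to $(0,0)$. The distance $\|\xi_e(t)-\xi_e(t')\|$ depends only on $t-t'$. Hence

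$$\langle\xi_e'(t)-\xi_e'(t'),\xi_e(t)-\xi_e(t')\rangle=0,$$

which settles the case of two pairs on one arc.

For arcs $e'<e$ of the same color, the required inequality is

$$\frac{\langle\xi'_{e'}(t'),\xi_e(t)\rangle}{n_{e'}}+\frac{\langle\xi'_e(t),\xi_{e'}(t')\rangle}{n_e}\ge0.$$

These arcs are not adjacent, so the ranges of $U_e$ and $U_{e'}$ are orthogonal. The first numerator is therefore $\langle y'_{e'}(t'),y_e(t)\rangle$. By Lemma 2.5 and compactness, it has a positive minimum. The second numerator is bounded. Since $e$ has finitely many predecessors and $n_e\ge D_en_{e'}$, a sufficiently large $D_e$ works.

For the last assertion, use at the final vertex $v_0$ of $\Pi_j$ the new vector assigned to the initial vertex of $\Pi_{j+1}$. Adjacent arcs still have different colors, so the proof is unchanged. Lemma 2.6 is proved.

Inclusion (2.7) means that $J_1^{A_i}\big(\xi_e(t)-\xi_e'(t)/n_e\big)=\xi_e(t)$. Taylor's formula and nonexpansiveness thus give

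$$\big\|J_1^{A_i}\xi_e(k/n_e)-\xi_e\big((k+1)/n_e\big)\big\|\le\|\xi_e''\|_\infty\,n_e^{-2}\qquad(0\le k<n_e).\tag{2.8}$$

## 3. Main Result

**Theorem 3.1.** *Let $\dim H\ge2$ and $1\le m\le\infty$. Let $\{\beta_n\}$ satisfy (C1), and let $\{L_n\}$ be a nondecreasing sequence of positive integers. The sequence (1.1) converges strongly to the solution of (1.2) for all data satisfying (C2) and (C3) if and only if:*

*(a) $L_n\beta_n\to0$, in the case where $m\le2$ or both $m$ and $\dim H$ are finite;*

*(b) $\sup_nL_n^2\beta_n<\infty$, in the case where $3\le m<\infty$ and $\dim H=\infty$;*

*(c) $L_n^2\beta_n\to0$, in the case where $m=\infty$.*

*If the relevant condition fails, there are data satisfying (C3), with $B=I$, $\gamma=1$, $r_n=1$, and constant $f$, for which this convergence fails from every starting point.*

**Proof.** Steps 1–3 prove sufficiency, and Steps 4–6 prove necessity. Note that each of the three conditions implies $L_n\beta_n\to0$.

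***Step 1. Basic estimates.*** After a translation, which replaces $f$ by $f(\cdot+z)-\gamma^{-1}Bz$, we may assume that $z=0$. Put $u=\gamma f(0)$ and $h(x)=\max\{\langle u,x\rangle,0\}$. By (1.2), the weakly continuous function $h$ vanishes on $Z$.

Choose $0<\mu<\overline\gamma-\gamma b$. Since $\|y_n\|\le\|x_n\|$ and $\|I-\beta_nB\|^2\le1-2\overline\gamma\beta_n+\|B\|^2\beta_n^2$, for large $n$ we have

$$\|x_{n+1}-\beta_nu\|\le(1-\mu\beta_n)\|x_n\|.$$

Hence $\{x_n\}$ is bounded, $\|x_{n+1}-y_n\|\le C\beta_n$, and, by Lemma 2.2,

$$\|x_{n+1}\|^2\le(1-\mu\beta_n)\|x_n\|^2+2\beta_nh(x_{n+1}).\tag{3.1}$$

It suffices to split a tail of the integers into consecutive finite intervals $W$ such that the sums $\sum_W\beta_n$ are bounded away from zero and

$$\sum_{n\in W}\beta_nh(x_{n+1})\to0.\tag{3.2}$$

Indeed, by (3.1), over each such interval $\|x_n\|^2$ is reduced by a fixed factor, up to an error $o(1)$. Within the interval, it exceeds its initial value by at most $o(1)$. Thus $x_n\to0$.

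Put $g_{n,i}=x_n-J^{A_i}_{r_n}x_n$ and $d_n=\sum_{i\ge1}\alpha_{n,i}\langle g_{n,i},x_n\rangle$. By Lemma 2.1(i), each term of $d_n$ is nonnegative, and

$$\|x_n-y_n\|^2\le\sum_{i\ge1}\alpha_{n,i}\|g_{n,i}\|^2\le d_n.\tag{3.3}$$

It follows that $\|y_n\|^2\le\|x_n\|^2-d_n$, so $d_n\le\|x_n\|^2-\|x_{n+1}\|^2+C\beta_n$. For an interval $\Delta$ of integers, write

$$E(\Delta)=\sum_{n\in\Delta}(d_n+\beta_n),\qquad\Lambda(\Delta)=\sum_{n\in\Delta}\|x_{n+1}-x_n\|,\qquad h(\Delta)=\max_{n\in\Delta}h(x_{n+1}).$$

Summation and the Cauchy–Schwarz inequality yield

$$E(\Delta)\le C+C\sum_{n\in\Delta}\beta_n,\qquad\Lambda(\Delta)\le\sqrt{|\Delta|\,E(\Delta)}+CE(\Delta).\tag{3.4}$$

***Step 2. Monotonicity of weak limits.*** Let $\Delta_k=\{s_k,\dots,t_k-1\}$, where $s_k\to\infty$ and $|\Delta_k|\ge L_{s_k}$. Suppose that

$$E_k:=E(\Delta_k)\to0,\qquad x_{s_k}\rightharpoonup v,\qquad x_{t_k}\rightharpoonup v'.$$

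We claim that, in each of the three cases below,

$$\|v\|\le\|v'\|,\quad\text{and equality implies }\liminf_kh(\Delta_k)=0.\tag{3.5}$$

Call the index $i$ *quiet* at a time $n\in[s_k,t_k]$ if $\|g_{n,i}\|\le E_k^{1/4}$. By (C3) and (3.3), each fixed $i$ is quiet at some time in $\Delta_k$ for all large $k$. By Lemma 2.1(ii), a weak limit of iterates taken at times when $i$ is quiet belongs to $Z_i$.

Let $\Omega$ be the set of all weak limits of subsequences of $\{x_{n_k}\}$, for all choices of $n_k\in[s_k,t_k]$. It is weakly closed, since the weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$.

*Case 1: $\Lambda(\Delta_k)\to0$.* Then $\Omega=\{v\}$, and the preceding remarks give $v\in Z$. So (3.5) holds.

In the other two cases, $m$ is finite. Let $w\in\Omega$, say $x_{n_k}\rightharpoonup w$ along a subsequence, and put $S=\{i:w\in Z_i\}$. Let $\tau_k$ be the first time in $[n_k,t_k]$ at which an index outside $S$ is quiet. If there is no such time, let $\tau_k=t_k$.

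For $i\in S$, Lemma 2.1(i) gives $\langle g_{n,i},w\rangle\le\langle g_{n,i},x_n\rangle$. For an index that is not quiet, $\|g_{n,i}\|\le E_k^{-1/4}\|g_{n,i}\|^2$. Summing the increments of $x_n$, we obtain

$$\langle x_n-x_{n_k},w\rangle\ge-CE_k^{3/4}\qquad(n_k\le n\le\tau_k).$$

Consequently, every weak cluster point $w'$ of iterates taken in $[n_k,\tau_k]$ satisfies

$$\langle w',w\rangle\ge\|w\|^2.\tag{3.6}$$

We show that (3.5) holds whenever the norm attains its maximum on $\Omega$. If $w$ is a maximizer, then (3.6) forces $w'=w$. No index outside $S$ can then be quiet at $\tau_k$ for infinitely many $k$. As $m$ is finite, for large $k$ no such index is quiet anywhere in $[n_k,t_k]$. Hence $\tau_k=t_k$ and $v'=w$, so $\|v\|\le\|v'\|$.

In the case of equality, repeat this argument with $w=v$ and $n_k=s_k$. It gives $\Omega=\{v\}$. Since every index is quiet somewhere in $\Delta_k$, it also gives $v\in Z$. Thus (3.5) holds. It remains to verify that the maximum is attained.

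*Case 2: $m<\infty$, and either $\dim H<\infty$ or $\sup_k\Lambda(\Delta_k)<\infty$.* In finite dimension, $\Omega$ is compact. If the lengths are bounded, then for each integer $q\ge1$ the iterates with $n\in[s_k,t_k]$ can be covered by at most $Cq$ closed balls of radius $1/q$ centered at iterates. Before defining $\Omega$, pass to a diagonal subsequence along which all these centers converge weakly. By weak lower semicontinuity of the norm, $\Omega$ is then totally bounded, and hence compact in norm.

*Case 3: $m\le2$.* We show that $\|w\|\le\|v'\|$ for each $w\in\Omega$. We may assume that $x_{\tau_k}\rightharpoonup w'$. By (3.6), $\|w\|\le\|w'\|$. If $\tau_k=t_k$ infinitely often, we are done. In particular, this covers all $w\in Z$, so in the remaining situation it suffices to show that $w'\in Z$.

We may assume that the index $1\notin S$ is quiet at every $\tau_k$. Then $w'\in Z_1$, which settles $m=1$. Let $m=2$. A stretch of times with no quiet index moves the iterate by at most $CE_k^{3/4}$, and a single step moves it by at most $CE_k^{1/2}$.

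If, for infinitely many $k$, the index 2 were never quiet in $[n_k,\tau_k)$, we would have $w=w'\in Z_1$, contrary to $1\notin S$. So for large $k$ there is a last time in $[n_k,\tau_k)$ at which 2 is quiet. The iterate at that time differs from $x_{\tau_k}$ by $o(1)$. Hence $w'\in Z_2$, as required.

***Step 3. Averaging.*** For a given $N$, put $L=L_{N+P_N}$ and $K=\lceil P_N/L\rceil$. Cover $W_N$ by $K$ consecutive intervals of length $L$, starting at $N$. Each starts at a time $s$ with $L_s\le L$. By (2.1),

$$K^{-1}\le L\beta_N\to0,\qquad L/K\le L^2\beta_N\le\theta^{-1}L_{N+P_N}^2\beta_{N+P_N}.\tag{3.7}$$

Let $X$ be a closed ball in the closed span of $\{x_n\}$ that contains this sequence, with the weak topology. Choose one of the $K$ intervals $\Delta=\{s,\dots,t-1\}$ uniformly at random. Let $\pi_N$ be the law of

$$\big(x_s,\ x_t,\ KE(\Delta),\ h(\Delta)\big)$$

in the compact metrizable space $X\times X\times[0,\infty]\times[0,C]$. Let $\pi$ be any weak limit of a subsequence of $\{\pi_N\}$, and denote the coordinates by $(v,v',\zeta,\eta)$.

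The first two marginals of $\pi_N$ differ by at most $2/K$ in total variation. Therefore, the first two marginals of $\pi$ coincide. By (3.4), the mean of $\zeta$ under $\pi_N$ is bounded. Hence $\zeta<\infty$ almost surely under $\pi$.

Every point of the support of $\pi$ with $\zeta<\infty$ is the limit of the quadruples of some intervals $\Delta_k$. For these intervals, $E(\Delta_k)=O(1/K)\to0$. By (3.4) and (3.7), the lengths $\Lambda(\Delta_k)$ are bounded under condition (b) and tend to zero under condition (c). Thus Step 2 applies in each of the situations (a)–(c). Almost surely, $\|v\|\le\|v'\|$, and equality implies $\eta=0$.

The norm is a bounded Borel function on $X$. Equality of the marginals gives $\int\|v\|\,d\pi=\int\|v'\|\,d\pi$. Therefore, $\|v\|=\|v'\|$ and $\eta=0$ almost surely. Since $\pi$ was an arbitrary limit, $\int\eta\,d\pi_N\to0$, and

$$\sum_{n\in W_N}\beta_nh(x_{n+1})\le\beta_N(P_N+L)\int\eta\,d\pi_N\to0.$$

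This is (3.2) for consecutive intervals of the form $W_N$. Sufficiency is proved.

In Steps 4–6, we take $B=I$, $\gamma=1$, $r_n=1$, and $f\equiv u$. The solution of (1.2) is then the projection $P_Zu$. We specify the weights only on a sequence of pairwise nonadjacent intervals. At all other times, we set $\alpha_{n,i}=2^{-i}$ for $i\ge1$ and give the remaining weight to $\alpha_{n,0}$. Thus (C3) needs checking only for windows $\{n,\dots,n+L_n-1\}$ contained in one of the special intervals.

***Step 4. Necessity of $L_n\beta_n\to0$ for every $m$.*** Suppose that $L_N\beta_N\ge\delta>0$ for $N$ in a sparse infinite set. Let each $A_i$ be the normal cone operator of $\{0\}$, and let $u\ne0$.

Put $Q=\min\{L_N-1,P_N\}$ and set $\alpha_{n,0}=1$ for $N\le n<N+Q$. No window fits in this interval, so (C3) holds. We have

$$x_{N+Q}-u=(x_N-u)\prod_{n=N}^{N+Q-1}(1-\beta_n).$$

By (2.1), the products stay away from 1. Hence $x_n\not\to0=P_Zu$.

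From now on, we may assume that $L_n\beta_n\to0$.

***Step 5. Necessity in (c).*** Suppose that $L_N^2\beta_N\ge\delta>0$ for $N$ in a sparse infinite set. Fix a plane in $H$ and a unit vector $o$ in it. Let the $A_i$ be the normal cone operators of the lines through 0 in this plane whose angles with $o$ are dyadic rational multiples of $2\pi$. Their resolvents are the projections onto these lines, and $Z=\{0\}$.

Let $Q$ be the power of 2 with $L_N/4<Q\le L_N/2$. Let $p_n$ start at $o$, go around the unit circle in $Q$ equal steps, stay at $o$ for $Q$ steps, and repeat. For $n\in W_N$, give weight 1 to the line through $p_{n+1}$, and let $T_n$ be the projection onto it.

The period is at most $L_N$, and each fixed line occurs in it when $N$ is large. So (C3) holds. Moreover, $\overline p=o/2$ and

$$\|T_np_n-p_{n+1}\|\le1-\cos\frac{2\pi}Q\le\frac{32\pi^2}{L_N^2}\le c\beta_n,\qquad c=\frac{32\pi^2}{\theta\delta}.$$

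Lemma 2.3 with $u=4co$ shows that $x_n\not\to0$.

***Step 6. Necessity in (b).*** Suppose that $\sup_nL_n^2\beta_n=\infty$. It suffices to treat $m=3$, since copies of an operator can share its weight equally. Take $u$ and the closed curves of Lemma 2.6, and put $c=\|u\|^2/4$.

For the arcs of $\Gamma_j$, choose positive integers $k_e$ such that $k_e\ge D_ek_{e-1}$ whenever both arcs belong to $\Gamma_j$. Let $K_j$ be their sum. Choose the last of them so large that its share $\phi$ of $K_j$ satisfies

$$\phi\|u\|^2-(1-\phi)\|u\|\ge2c.\tag{3.8}$$

Now choose times $N_1<N_2<\cdots$ inductively, and put

$$Q_j=\lfloor L_{N_j}/K_j\rfloor,\qquad n_e=Q_jk_e\quad(e\text{ in }\Gamma_j).$$

Since $L_N^2\beta_N$ is unbounded, we can ensure that:

- $Q_j\ge1$, and the intervals $W_{N_j}$ are disjoint and nonadjacent;
- $n_e\ge D_en_{e-1}$ also for the first arc of $\Gamma_j$, $j\ge2$;
- $\|\xi_e''\|_\infty Q_j^{-2}\le c\theta\beta_{N_j}$ for every arc of $\Gamma_j$.

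Let $A_1,A_2,A_3$ be given by Lemma 2.6(iii). Then $0\in Z$. If $y\in Z$, monotonicity and (2.7) give $\langle\xi_e'(t),y\rangle\ge0$ on every arc. Since $\Gamma_j$ is closed, $\langle\cdot,y\rangle$ is constant on it. Lemma 2.6(ii) now yields $\langle u,y\rangle=0$. Hence $P_Zu=0$.

Let $p_n$ run periodically around $\Gamma_j$ through the points $\xi_e(k/n_e)$. For $n\in W_{N_j}$, give weight 1 to the color of the arc from $p_n$ to $p_{n+1}$. The period $Q_jK_j$ is at most $L_{N_j}$ and contains all three colors, so (C3) holds.

By Lemma 2.6(i) and (3.8), $\langle u,\overline p\rangle\ge2c$. By (2.8) and (2.1), the error of each step is at most $c\beta_n$. Lemma 2.3 shows that $x_n\not\to0=P_Zu$.

Theorem 3.1 is proved.

The sufficient condition in (c) has a form that needs no regularity of $\beta_n$ or $L_n$. For $L_n=1$, it contains Theorem 3.2 of [8].

**Theorem 3.2.** *Let $1\le m\le\infty$, $\beta_n\in(0,1)$, and $\sum_n\beta_n=\infty$. If (C2) and (C3) hold and*

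$$L_n\sum_{k=n}^{n+L_n-1}\beta_k\to0,$$

*then the sequence (1.1) converges strongly to the solution of (1.2).*

**Proof.** The hypothesis implies $\beta_n\to0$, which is the only part of (C1) used in Steps 1 and 2. Put $s_0=0$, $s_{k+1}=s_k+L_{s_k}$, $\Delta_k=\{s_k,\dots,s_{k+1}-1\}$, and $b_k=\sum_{\Delta_k}\beta_n$. Then $|\Delta_k|b_k\to0$.

Fix $D>0$. Along those $k$ for which $E(\Delta_k)\le Db_k$, estimate (3.4) gives $\Lambda(\Delta_k)\to0$. By Case 1 of Step 2, applied to subsequences, $h(\Delta_k)\to0$ along these $k$.

Group the late intervals $\Delta_k$ into consecutive intervals $W$ with $1\le\sum_W\beta_n\le2$. By (3.4), the remaining $k$ contribute at most $C/D$ to $\sum_W\beta_n$. Thus the upper limit of the sums in (3.2) is at most $C/D$. Letting $D\to\infty$ completes the proof.

For power sequences, Theorem 3.1 takes the following form.

**Corollary 3.1.** *Let $\dim H\ge2$, $\beta_n=(n+2)^{-a}$ with $0<a\le1$, and $L_n=\lceil(n+1)^\lambda\rceil$ with $\lambda\ge0$. Convergence of (1.1) to the solution of (1.2) for all data satisfying (C2) and (C3) is equivalent to $\lambda<a$ in case (a), to $\lambda\le a/2$ in case (b), and to $\lambda<a/2$ in case (c).*

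The construction also applies to products without an anchor.

**Corollary 3.2.** *Let $\dim H=\infty$. There are maximal monotone operators $A_1,A_2,A_3$ with a common zero, a point $x_0$, and a sequence $i(n)$ taking each of the values $1,2,3$ infinitely often, such that $x_{n+1}=J_1^{A_{i(n)}}x_n$ does not converge weakly.*

**Proof.** Use the nonclosed curves of Lemma 2.6. Choose $n_e$ so that, in addition to the condition in (iii),

$$\sum_e\|\xi_e''\|_\infty/n_e\le\|u\|/3.$$

Let $p_n$ run once along $\Gamma_1,\Gamma_2,\dots$ through the points $\xi_e(k/n_e)$. Let $i(n)$ be the color of the current arc, and let $x_0=p_0$. By (2.8) and nonexpansiveness, $\|x_n-p_n\|\le\|u\|/3$ for all $n$. Lemma 2.6(ii) then gives

$$\liminf_n\langle x_n,u\rangle\le\tfrac13\|u\|^2<\tfrac23\|u\|^2\le\limsup_n\langle x_n,u\rangle.$$

Corollary 3.2 is proved.
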